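# Co-design of event-triggered output feedback for linear systems: a lossless convexification and arbitrarily long dwell-times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design, for a linear plant, of a strictly proper time-invariant output feedback law and of a triggering rule which waits $T$ units of time after each transmission and then applies a relative threshold. Abdelrahim, Postoyan, Daafouz and Nešić gave linear matrix inequalities (LMIs) that are sufficient for a Lyapunov inequality ensuring stability. We give LMIs that are necessary and sufficient for a more general form of that inequality, over controllers of all orders, and that ensure global exponential stability. If the plant has a pole $\lambda$ with positive real part, the inequality cannot certify $T\ge 2/\mathrm{Re}\,\lambda$. A second design removes this limit, at the price of a possibly very small threshold. When transmissions are permitted at any time after the waiting period, a dwell-time $T$ is achievable if and only if the plant sampled with period $T$ is stabilizable and detectable. A controller of twice the plant order then suffices, and this order is optimal in the worst case.

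## I. Introduction

When a feedback loop is closed over a shared network, every transmission has a cost. Event-triggered control lowers this cost by sending data only when a condition on the current signals calls for it [4]. With output feedback, the natural conditions may let transmissions accumulate [5]. A common remedy is to impose a dwell-time $T$ after each transmission [2], and the hardware dictates how large $T$ has to be.

If the controller is fixed before the network is taken into account, it may leave little room for $T$. Abdelrahim, Postoyan, Daafouz and Nešić [1] therefore designed the controller and the triggering rule together. They start from a Lyapunov inequality of [2] and obtain $T$ from the sampling bound of [6]. One term of this inequality resists the usual linearization, and they dominate it by means of an extra constraint. Their LMIs are thus only sufficient.

Later co-design results also give sufficient conditions, for $\mathcal L_2$-stability over two channels [3] and for observer-based loops [7]. Dynamic triggering rules and finer analyses are available when the controller is given [8]–[10]. In particular, [8] chooses the waiting time from a Lyapunov analysis of periodic sampling. Output feedback synthesis under time-driven aperiodic transmissions is treated in [11], [12]; the conditions of [11] are lossless, for clock-dependent impulsive controllers. To our knowledge, it has remained open whether the inequality behind [1] can be convexified without loss, and which dwell-times the architecture of [1] can achieve.

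This paper answers both questions. We keep the controller structure and the triggering rule of [1], and let the controller order exceed the plant order $n_p$.

- Theorem 1 gives LMIs equivalent to the existence of a controller, of any order, satisfying a generalization of the inequality of [1]. They are feasible for every stabilizable and detectable plant, and they recover every dwell-time and threshold obtainable from [1]. The gain in dwell-time can be arbitrarily large.
- Theorem 2 shows that, with a small enough threshold, every stabilizable and detectable plant admits every dwell-time outside a discrete set, using a controller of order $2n_p$.
- If transmissions may occur at any time once $T$ has elapsed, the condition on $T$ in Theorem 2 is also necessary, and Theorem 3 shows that the order $2n_p$ cannot be lowered in general.

Sections II and III contain the notation and the model. The results are stated in Section IV, turned into optimization problems in Section V and applied to the example of [1] in Section VI. Section VII concludes, and the Appendix contains the proofs.

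## II. Preliminaries

We write $\Sigma(Q)=Q+Q^\top$, use $\star$ for blocks determined by symmetry, and denote by $|\cdot|$ the Euclidean norm and the induced matrix norm. A matrix is *Schur* if its spectral radius is less than one. Hybrid systems and their solutions, parametrized by the time $t$ and the number of jumps $j$, are understood as in [14]. We use three classical facts.

**(F1)** If $(A,B)$ is controllable and $\beta\neq0$ lies in the range of $B$, then $(A+BF_0,\beta)$ is controllable for some $F_0$ [18].

**(F2)** A real matrix without eigenvalues in $(-\infty,0]$ has a real logarithm whose eigenvalues have imaginary parts in $(-\pi,\pi)$ [20].

**(F3)** Zero-order-hold discretization with period $T$ preserves controllability and observability if no two eigenvalues of the state matrix differ by a nonzero integer multiple of $2\pi\mathrm i/T$ [17]. For stabilizability and detectability, only the eigenvalues with nonnegative real part need to be considered.

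## III. Problem statement

The plant and the controller are

$$\dot x_p=A_px_p+B_p\hat u,\qquad y=C_px_p,\tag{1}$$

$$\dot x_c=A_cx_c+B_c\hat y,\qquad u=C_cx_c,\tag{2}$$

where $x_p,x_c,u,y$ have dimensions $n_p,n_c,n_u,n_y$. At each transmission, $\hat y$ and $\hat u$ are simultaneously set to $y$ and $u$. They are constant in between. With $x=(x_p,x_c)$, $e=(\hat y-y,\hat u-u)$ and a clock $\tau\ge0$, the closed loop is

$$
\begin{aligned}
(\dot x,\dot e,\dot\tau)&=(\mathcal A_1x+\mathcal B_1e,\ \mathcal A_2x+\mathcal B_2e,\ 1), &&(x,e,\tau)\in\mathcal C,\\
(x^+,e^+,\tau^+)&=(x,0,0), &&(x,e,\tau)\in\mathcal D,
\end{aligned}\tag{3}
$$

where, with $G=\mathrm{diag}(C_p,C_c)$,

$$
\mathcal A_1=\begin{pmatrix}A_p&B_pC_c\\B_cC_p&A_c\end{pmatrix},\quad
\mathcal B_1=\begin{pmatrix}0&B_p\\B_c&0\end{pmatrix},\quad
\mathcal A_2=-G\mathcal A_1,\quad \mathcal B_2=-G\mathcal B_1 .
$$

We also write $y=\overline C_px$ with $\overline C_p=[C_p\ \ 0]$. For a dwell-time $T>0$ and a threshold $\sigma>0$, let

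$$\mathcal C=\{|e|\le\sigma|y|\ \text{ or }\ \tau\le T\},\qquad \mathcal D=\{\tau\ge T\}.\tag{4}$$

The flow set is that of [1], where $\sigma=\sqrt{\varepsilon_1}/\gamma$. The jump set is larger: once $T$ has elapsed, a transmission may also occur before the threshold is reached. All our stability guarantees therefore hold for the sets of [1]. The necessity statements in Theorems 2 and 3 refer to (4). With either jump set, maximal solutions are complete, because the flow is linear and can only be blocked at points where a jump is allowed.

Given $\alpha\ge0$, we call (3), (4) *$\alpha$-stable* if there are $k>0$ and $\alpha'>\alpha$ such that every solution satisfies

$$|(x,e)(t,j)|\le k\exp(-\alpha't)\,|(x,e)(0,0)|\tag{5}$$

on its domain. For $\alpha=0$ we say *globally exponentially stable* (GES). Since $t\ge(j-1)T$, this implies the asymptotic estimate of [1, Theorem 1]. The problem is to choose (2), $T$ and $\sigma$ so that the loop is GES.

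## IV. Main results

### A. Lossless LMI conditions

For $\mu,\kappa>0$ and $\ell\in\mathbb R$, consider the following conditions on a controller, a symmetric matrix $P$ and a square matrix $\Lambda$:

$$
\begin{pmatrix}
\Sigma(P\mathcal A_1)&\star&\star&\star\\
\mathcal B_1^\top P&-I&\star&\star\\
\mathcal A_2&\mathcal B_2-\Lambda&-\mu I&\star\\
\overline C_p&0&0&-\kappa I
\end{pmatrix}<0,\qquad P>0,\qquad\Sigma(\Lambda)\le2\ell I.\tag{6}
$$

For $\gamma>0$ and $\ell>-\gamma$, define

$$\mathcal T(\gamma,\ell)=\int_0^\infty\frac{ds}{\gamma s^2+2\ell s+\gamma}.\tag{7}$$

This function decreases in both arguments. For $\ell>0$ it is the sampling bound of [6] used in [1], and $\mathcal T(\gamma,0)=\pi/(2\gamma)$.

The inequality [1, (13)], on which the main theorem of [1] rests, is the special case

$$\Lambda=\mathcal B_2,\qquad\ell=|\mathcal B_2|,\qquad\kappa=\mu/\varepsilon_1$$

of (6), up to a Schur complement and a scaling of $P$. The choices $\Lambda=0$ and $\Lambda=\ell I$ with $\ell<0$ are counterparts of the gain and passivity properties of the sampling error used in [15], [16].

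Let $\overline A=[A_p\ \ B_p]$, $J=[I_{n_p}\ \ 0]$ and $K=[0\ \ I_{n_u}]$, each with $n_a=n_p+n_u$ columns. The decision variables are $\Lambda$, symmetric matrices $X\in\mathbb R^{n_a\times n_a}$ and $Y\in\mathbb R^{n_p\times n_p}$, and matrices $M\in\mathbb R^{n_p\times n_a}$, $N\in\mathbb R^{n_u\times n_a}$, $R\in\mathbb R^{n_u\times n_y}$, $Z\in\mathbb R^{n_p\times n_y}$. Put

$$
\mathbf P=\begin{pmatrix}X&J^\top\\J&Y\end{pmatrix},\quad
\mathbf A=\begin{pmatrix}\overline AX&A_p\\N&RC_p\\M&YA_p+ZC_p\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}0&B_p\\R&0\\Z&YB_p\end{pmatrix},
$$

$$
\mathbf C=\begin{pmatrix}C_pJX&C_p\end{pmatrix},\qquad
H=\begin{pmatrix}C_p&0&0\\0&I_{n_u}&0\end{pmatrix}.
$$

The boldface matrices are affine in the decision variables, and $H$ is constant.

**Theorem 1.** Let $\mu,\kappa>0$ and $\ell\in\mathbb R$.

(a) Some controller (2), of any order, satisfies (6) for some $P,\Lambda$ if and only if the LMIs

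$$
\begin{pmatrix}
\Sigma(\mathbf A)&\star&\star&\star\\
\mathbf B^\top&-I&\star&\star\\
-H\mathbf A&-H\mathbf B-\Lambda&-\mu I&\star\\
\mathbf C&0&0&-\kappa I
\end{pmatrix}<0,\qquad\mathbf P>0,\qquad\Sigma(\Lambda)\le2\ell I\tag{8}
$$

are feasible. In that case $\Omega=\begin{pmatrix}K\\JX^{-1}-YJ\end{pmatrix}$ is invertible, and one such controller, of order $n_p+n_u$, is

$$
C_c=K,\quad B_c=\Omega^{-1}\begin{pmatrix}R\\Z\end{pmatrix},\quad
A_c=\Omega^{-1}\begin{pmatrix}N\\M-Y\overline AX\end{pmatrix}X^{-1}-B_cC_pJ.\tag{9}
$$

(b) If (6) holds, then $\ell>-\sqrt\mu$, and (3), (4) is GES for $\sigma=\kappa^{-1/2}$ and every $T\in(0,\mathcal T(\sqrt\mu,\ell))$.

(c) The LMIs (8) are feasible for some $\mu,\kappa,\ell$ if and only if the plant is stabilizable and detectable. □

The difficulty met in [1] is that $\mathcal A_2$ contains the products $C_cA_c$ and $C_cB_c$, which come from $\dot u$. We treat $u$ as part of the plant state, a classical device for weighting input derivatives, and adapt the change of variables of [13] to blocks $X$ and $Y$ of different sizes. The troublesome block then becomes $-H\mathbf A$.

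Every pair $(T,\sigma)$ provided by [1, Theorem 1] is thus provided by Theorem 1. The converse fails. A Schur complement in [1, (9)] gives $\Sigma(P\mathcal A_1)+\mathcal A_1^\top P\mathcal A_1<0$, which confines the eigenvalues of $\mathcal A_1$ to the disc $|s+1|<1$. An uncontrollable mode at $-3$ therefore makes the LMIs of [1] infeasible. The next proposition quantifies the gap for a controllable plant, and shows that (6) has a limit of its own.

**Proposition 1.** (a) For $A_p=B_p=a>0$ and $C_p=1$, all designs of [1, Theorem 1] have $T<6\pi/a^2$. Theorem 1 gives $T=c/a$, with $c>0$ and $\sigma$ independent of $a$.

(b) If $A_p$ has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda>0$, then (6) implies $\mathcal T(\sqrt\mu,\ell)<2/\mathrm{Re}\,\lambda$. □

### B. Prescribed dwell-times

The limit in Proposition 1(b) is due to the inequality (6), and the loop itself can go beyond it. Let $A_h=\exp(A_ph)$ and $B_h=\int_0^h\exp(A_ps)\,ds\,B_p$.

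**Theorem 2.** For $T>0$ and $\alpha\ge0$, the following are equivalent.

(i) System (3), (4) is $\alpha$-stable for some controller (2) and some $\sigma>0$.

(ii) The discrete-time system $(\exp(\alpha T)A_T,B_T,C_p)$ is stabilizable and detectable.

(iii) System (3), (4) is $\alpha$-stable for some controller (2) of order $2n_p$ and some $\sigma>0$. □

By (F3), a stabilizable and detectable plant can thus be made GES for every $T$ outside a discrete set. There is no exception if its eigenvalues with nonnegative real part are real. For a controllable and observable plant and $T$ outside a discrete set, the decay rate can be prescribed as well.

The design has two steps. Starting from $e=0$, a flow of duration $h$ maps $x$ to $\Phi(h)x$, where

$$\Phi(h)=\begin{pmatrix}A_h&B_hC_c\\\int_0^h\exp(A_cs)\,ds\,B_cC_p&\exp(A_ch)\end{pmatrix}.\tag{10}$$

The first step makes $\Phi(T)$ Schur. An arbitrary discrete-time controller will not do, because its state matrix must be the exponential of a real matrix. Duplicating negative poles with hidden modes does not help either, since these poles may be unstable.

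**Lemma 1.** Let $(A,B,C)$ be a stabilizable and detectable discrete-time system of order $n$, whose eigenvalues in $(-\infty,-1]$ have even algebraic multiplicities. There is a real system $(A_d,B_d,C_d)$ of order $2n$ such that $A_d$ has no eigenvalue in $(-\infty,0]$ and $\begin{pmatrix}A&BC_d\\B_dC&A_d\end{pmatrix}$ is Schur. □

The second step selects the threshold. Suppose that the spectral radius of $\Phi(T)$ is less than $\exp(-\alpha'T)$ for some $\alpha'>0$. By Lyapunov's theorem and continuity, there are $S>0$ and $\delta>0$ with

$$\Phi(h)^\top S\,\Phi(h)\le\exp(-2\alpha'h)S\qquad\text{for all }h\in[T,T+\delta].\tag{11}$$

Define the Gramians $\mathcal W_e,\mathcal W_y$ by $\xi^\top\mathcal W_e\xi=\int_0^\delta|e|^2dt$ and $\xi^\top\mathcal W_y\xi=\int_0^\delta|y|^2dt$, where $(x,e)$ solves the differential equation in (3) from $\xi$.

**Lemma 2.** In this situation, $2\sigma^2\mathcal W_y\le\mathcal W_e$ holds for some $\sigma>0$. For every such $\sigma$, the solutions to (3), (4) satisfy (5) for some $k$. □

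Lemma 2 does not require $\mathcal A_1$ to be Hurwitz, so the controller need not stabilize the plant in the absence of the network. Its threshold is computable but may be very small, and transmissions are then close to periodic. Theorem 1 is the tool for optimizing the threshold, and Theorem 2 the tool for meeting a long dwell-time.

The doubling of the order is unavoidable in general.

**Theorem 3.** For every $n_p\ge1$ and $T>0$, there is a controllable and observable single-input single-output plant of order $n_p$ which satisfies (ii) of Theorem 2, and for which no controller (2) with $n_c<2n_p$ makes (3), (4) GES, whatever $\sigma>0$. □

## V. Optimization problems

### A. Enlarging the dwell-time

Fix the threshold $\sigma$, hence $\kappa=\sigma^{-2}$. For each $\ell$, the problem

$$\mu^*(\ell)=\inf\ \mu\quad\text{subject to (8)}\tag{12}$$

is a semidefinite program. By Theorem 1, the supremum of the dwell-times certified by (6), over all controllers (2), is the supremum of $\mathcal T(\sqrt\mu,\ell)$ over $\ell\in\mathbb R$ and $\mu>\mu^*(\ell)$. The global problem thus reduces to (12) and a search over one scalar. It replaces the weighted sum of upper bounds minimized in [1].

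### B. Enlarging the threshold

For fixed $T$ and $\ell$, the requirement $\mathcal T(\sqrt\mu,\ell)>T$ is an upper bound on $\mu$. Minimizing $\kappa$ under (8) and this bound is again a semidefinite program, and a search over $\ell$ gives the supremal threshold certified by (6). The variable $\kappa$ is the product $\varepsilon\mu$ that [1] reduces heuristically; in (8) it appears linearly. As observed in [1], a larger threshold does not by itself guarantee fewer transmissions.

## VI. Illustrative example

We take the plant used in [1], [2], [5]:

$$A_p=\begin{pmatrix}0&1\\-2&3\end{pmatrix},\quad B_p=\begin{pmatrix}0\\1\end{pmatrix},\quad C_p=\begin{pmatrix}-1&4\end{pmatrix}.$$

Its transfer function is $g(s)/d(s)$ with $g=4s-1$ and $d=(s-1)(s-2)$. The two designs below can be checked by hand and are not claimed to be optimal.

*First design.* Let $A_c=-12$, $B_c=12$, $C_c=-1$, and take $\Lambda=0$, $\ell=0$, $\mu=200$, $\kappa=80$. The characteristic polynomial of $\mathcal A_1$ is $\chi=s^3+9s^2+14s+12$, which is Hurwitz. The transfer matrix from $e$ to $(y,u)$ is

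$$\frac1\chi\begin{pmatrix}-12g&(s+12)g\\-12d&-12g\end{pmatrix}.$$

By the bounded real lemma, (6) holds for some $P$ if the map from $e$ to $(\mu^{-1/2}\dot y,\mu^{-1/2}\dot u,\kappa^{-1/2}y)$ has $H_\infty$ norm less than one. At $s=\mathrm i\omega$, with $v=\omega^2$, its squared Frobenius norm is

$$\frac{2v(a_1+a_2)+5a_1}{400\,(v^3+53v^2-20v+144)},$$

where $a_1=(16v+1)(v+288)$ and $a_2=144(v^2+21v+5)$. This ratio tends to $0.8$ at infinity, and its denominator minus its numerator is

$$80v^3+\big(5854v^2-33061v+56160\big).$$

The quadratic has a negative discriminant, so the norm is less than one. Hence (8) is feasible, and Theorem 1 applies with $\sigma=80^{-1/2}$ and $T=0.111<\pi/(2\sqrt{200})$.

*Second design.* By Proposition 1(b), inequality (6) cannot certify $T\ge1$, whereas Theorem 2 allows every $T>0$. For $T=\ln3$, the sampled plant is $(22z-30)/(z^2-12z+27)$. The discrete-time controller

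$$\frac{165.6-57.46z}{z^3+12z^2+117z-184}$$

gives the closed-loop polynomial $z^5+0.12z^2$. Its denominator is negative on $(-\infty,0]$. Formula (17) below, with $\rho=1$, turns it into a controller (2) of order three, to which Lemma 2 applies.

| Design | Dwell-time $T$ | Threshold $\sigma$ |
|---|---|---|
| [1], largest dwell-time | 0.0114 | $4.4\times10^{-6}$ |
| [1], largest threshold | 0.0109 | 0.0111 |
| Emulation [2] (arXiv version) | 0.017 | 0.0140 |
| Theorem 1 | 0.111 | 0.1118 |
| Theorem 2 | any value, e.g. $\ln3$ | positive, not evaluated |

The first design multiplies both parameters of the second row by ten. Its guaranteed dwell-time is also more than four times the best *average* inter-transmission time, $0.0261$, simulated in [1].

## VII. Conclusion

The Lyapunov inequality underlying [1] has an exact convex reformulation once the controller has $n_u$ additional states. With $2n_p$ states and a small enough threshold, the same architecture achieves every dwell-time for which the sampled plant is stabilizable and detectable. We have not determined the largest threshold compatible with a given dwell-time beyond what (6) certifies. Disturbances and asynchronous channels, as in [3], are not treated.

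## Appendix

**Proof of Theorem 1.** *Change of variables.* Take any controller and any $P>0$, and let $[Y\ \ V]$ be the first $n_p$ rows of $P$. Set

$$E=\mathrm{diag}(I_{n_p},C_c),\quad U=P^{-1}E^\top,\quad\Omega=\begin{pmatrix}C_c\\V\end{pmatrix},\quad\Gamma=\begin{pmatrix}I&0\\0&C_c\\Y&V\end{pmatrix}.$$

Let $\Pi=P^{-1}\Gamma^\top$. Its first $n_a$ columns form $U$, and its last $n_p$ columns form $[I\ \ 0]^\top$. Define

$$X=EU,\quad\begin{pmatrix}R\\Z\end{pmatrix}=\Omega B_c,\quad\begin{pmatrix}N\\M-Y\overline AX\end{pmatrix}=\Omega\,[B_cC_p\ \ A_c]\,U.\tag{13}$$

The first block row of $\mathcal A_1$ is $\overline AE$, and $\overline C_p=C_pJE$. Multiplying out gives

$$\Gamma\Pi=\mathbf P,\quad\Gamma\mathcal A_1\Pi=\mathbf A,\quad\Gamma\mathcal B_1=\mathbf B,\quad\overline C_p\Pi=\mathbf C,\quad H\Gamma=G.$$

In particular, $\mathcal A_2\Pi=-H\mathbf A$ and $\mathcal B_2=-H\mathbf B$. Since $\Pi^\top P=\Gamma$, we have $\Pi^\top P\Pi=\mathbf P$, and the congruence by $\mathrm{diag}(\Pi,I,I,I)$ maps the first matrix of (6) to that of (8). Moreover, $\Pi$ has full column rank exactly when $\Omega$ has full row rank.

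*(a), necessity.* Assume (6). Appending decoupled states $\dot\eta=-\eta$ to the controller and replacing $P$ by $\mathrm{diag}(P,I)$ preserves (6), so we may assume $n_c\ge n_a$. An arbitrarily small perturbation of $C_c$ and $V$ then gives $\Omega$ full row rank. With $\Lambda$ unchanged, it preserves (6), whose first two inequalities are strict. The congruence yields (8).

*(a), sufficiency.* Assume (8). Then $X>0$ and $W=Y-JX^{-1}J^\top>0$. Take $n_c=n_a$, $C_c=K$, $\Delta=[I_{n_p}\ \ {-J}]$ and

$$P=E^\top X^{-1}E+\Delta^\top W\Delta.$$

This matrix is positive definite, because $Ex=0$ and $\Delta x=0$ force $x=0$. Using $E=[J^\top\ \ K^\top K]$ and $J^\top J+K^\top K=I$, its first block row is

$$JX^{-1}E+W\Delta=[Y\ \ V],\qquad V=JX^{-1}-YJ.$$

Since $KJ^\top=0$, $KK^\top=I$ and $VJ^\top=-W$, the matrix $\Omega$ is invertible, and so is $\Pi$.

The matrix $U=\begin{pmatrix}JX\\X\end{pmatrix}$ satisfies $EU=X$ and $\Delta U=0$, hence $PU=E^\top$. Also $[B_cC_p\ \ A_c]U=(B_cC_pJ+A_c)X$. Thus (9) solves (13), and the inverse congruence yields (6).

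*(b)* Put $\gamma=\sqrt\mu$, and let $\dot x,\dot e$ denote the right-hand sides in (3). By a Schur complement, there is $c>0$ such that, for all $(x,e)$,

$$2x^\top P\dot x+\gamma^{-2}|\dot e-\Lambda e|^2+\sigma^2|y|^2-|e|^2\le-c|(x,e)|^2.\tag{14}$$

The matrix $\mathcal A_1$ is Hurwitz by (6). For $e\ne0$ and $x=-\mathcal A_1^{-1}\mathcal B_1e$, both $\dot x$ and $\dot e=-G\dot x$ vanish. So (14) gives

$$|\Lambda|<\gamma,\tag{15}$$

and therefore $\ell\ge-|\Lambda|>-\gamma$.

Because $T<\mathcal T(\gamma,\ell)$, the equation $\dot\theta=-(\gamma\theta^2+2\ell\theta+\gamma)$ with $\theta(T)=0$ has a bounded nonnegative solution on $[0,T]$. Extend it by zero. Following [2], [6], let

$$\mathcal V=x^\top Px+\gamma^{-1}\theta(\tau)|e|^2 .$$

For $\tau<T$, write $w=\dot e-\Lambda e$. Since $e^\top\Lambda e\le\ell|e|^2$,

$$\frac{d}{dt}\big(\gamma^{-1}\theta|e|^2\big)\le-(\theta^2+1)|e|^2+2\gamma^{-1}\theta|e||w|\le\gamma^{-2}|w|^2-|e|^2.$$

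For $\tau>T$, we have $\theta=0$ and $|e|\le\sigma|y|$ during flows. In both cases (14) gives $\dot{\mathcal V}\le-c|(x,e)|^2\le-2\alpha'\mathcal V$ for some $\alpha'>0$. Jumps do not increase $\mathcal V$, so $|x|$ obeys a bound of the form (5).

It remains to bound $e$. If the current flow interval began more than $T$ units of time ago, then $|e|\le\sigma|y|$. Otherwise, by linearity, $|(x,e)|$ is at most a fixed multiple of its value at the start of that interval, where either $e=0$ or $(t,j)=(0,0)$. This proves (5).

*(c)* Necessity holds because (6) makes $\mathcal A_1$ Hurwitz. Conversely, take an observer-based stabilizing controller and $P>0$ with $\Sigma(P\mathcal A_1)<0$. Scale $P$ down until $\Sigma(P\mathcal A_1)+P\mathcal B_1\mathcal B_1^\top P<0$. Then (6) holds with $\Lambda=0$, $\ell=0$ and large $\mu,\kappa$, and (a) applies. □

**Proof of Proposition 1.** We use (14) for complex vectors, with first term $2\,\mathrm{Re}(x^*P\dot x)$.

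(a) In a design of [1], the controller is scalar and both roots of $\chi(s)=\det(sI-\mathcal A_1)$ lie in $|s+1|<1$. Thus $|\chi(\mathrm i)|<(1+\sqrt2)^2<6$ and $a+A_c<0$. Take $e=(0,1)$ and $x=(\mathrm iI-\mathcal A_1)^{-1}\mathcal B_1e$. Then $\dot x=\mathrm ix$ and

$$|\dot e|\ge|y|=\frac{a\,|\mathrm i-A_c|}{|\chi(\mathrm i)|}>\frac{a^2}6.$$

By (14) and (15), $|\dot e|<2\gamma$. Hence $T<\mathcal T(\gamma,0)=\pi/(2\gamma)<6\pi/a^2$.

On the other hand, (6) has a solution for $a=1$ by Theorem 1(c). Multiplying $A_c,B_c,\Lambda,\ell$ by $a$, $P$ by $1/a$ and $\mu$ by $a^2$ gives a solution for general $a$, with $\mathcal T$ divided by $a$.

(b) Let $\ell_0$ be the largest eigenvalue of $\Sigma(\Lambda)/2$. Then $\ell_0\le\ell$, and $\ell_0<\gamma$ by (15). Let $A_pv=\lambda v$ with $v\neq0$, and take $x=(v,0)$ and $e=(-C_pv,0)$. Then $\dot x=\lambda x$ and $\dot e=\lambda e$, so (14) gives $|(\lambda I-\Lambda)e|<\gamma|e|$. It follows that $e\ne0$ and $\mathrm{Re}\,\lambda-\ell_0<\gamma$. For $s\ge0$,

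$$\gamma s^2+2\ell s+\gamma\ \ge\ \frac{\gamma+\ell_0}2(s+1)^2+\frac{\gamma-\ell_0}2(s-1)^2\ >\ \frac{\mathrm{Re}\,\lambda}2(s+1)^2.$$

Integrating the reciprocal proves the claim. □

**Proof of Lemma 1.** We start from an observer-based controller and use a Youla parameter to remove its negative poles. The role of the signs at real zeros is in the spirit of the parity interlacing property [19].

The uncontrollable and unobservable modes lie in the open unit disc. Removing them affects neither the hypothesis nor closed-loop stability, and a controller can be padded with decoupled states of eigenvalue $1/2$. We may therefore assume that $(A,B,C)$ is minimal and $n\ge1$.

*Step 1: a denominator.* Let $q$ be the monic polynomial of degree $n$ whose roots are the eigenvalues of $A$ in $(-1,0]$, with their multiplicities, and whose other roots equal $1/2$. The polynomial $q(z)\det(zI-A)$ is monic of even degree, and its roots in $(-\infty,0]$ have even multiplicities. It is therefore positive at every $z\le0$ that is not an eigenvalue of $A$.

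*Step 2: reduction to one input.* Choose $L$ such that all eigenvalues of $A+LC$ equal $1/2$. Choose a vector $b$ such that $\beta=Bb$ is nonzero and lies outside the range of $zI-A$ for each real eigenvalue $z$ of $A$. This is possible because, by controllability, each of these conditions excludes a proper subspace. For a matrix $F_0$, put

$$A'=A+BF_0,\qquad A''=A'+LC,\qquad\nu(z)=C\,\mathrm{adj}(zI-A'')\beta.$$

If $zI-A''$ is invertible and $\nu(z)=0$, then $w=(zI-A'')^{-1}\beta$ satisfies $Cw=0$, so that

$$(zI-A')w=(zI-A'')w=\beta.\tag{16}$$

We claim that the following hold for all small $F_0$.

(P1) $A''$ has no eigenvalue in $(-\infty,0]$.

(P2) For each $z\le0$, either $\nu(z)\ne0$ or $q(z)\det(zI-A')>0$.

Property (P1) follows from continuity. For $F_0=0$, (16) and the choice of $\beta$ show that a zero $z\le0$ of $\nu$ is not an eigenvalue of $A$, so Step 1 gives (P2). For small $F_0$, the polynomial in (P2) is positive on a fixed half-line $z<-c$. On $[-c,0]$, the function $\max\{|\nu(z)|,\,q(z)\det(zI-A')\}$ stays positive by compactness. This proves the claim.

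By (F1), the determinant of the controllability matrix of $(A',\beta)$ is a nonzero polynomial in $F_0$. We can thus fix $F_0$ such that (P1) and (P2) hold and $(A',\beta)$ is controllable. Choose a row $f$ with $\det(zI-A'-\beta f)=(z-1/2)^n$, and set

$$F=F_0+bf,\qquad r(z)=\det(zI-A''-\beta f).$$

*Step 3: signs.* Let $z\le0$ and $\nu(z)=0$. By (16), $zI-A'-\beta f=(zI-A')(I-wf)$, and the same identity holds with $A''$ in place of $A'$. Taking determinants in both, we obtain

$$r(z)\det(zI-A')=(z-1/2)^n\det(zI-A'').$$

By (P1), both factors on the right have the sign $(-1)^n$. Together with (P2), this gives $q(z)r(z)>0$.

Consequently, $\nu$ does not vanish on $\{z\le0:q(z)r(z)\le0\}$. This set is compact, since $qr$ is monic of even degree. For a large enough $\vartheta>0$, the polynomial $qr+\vartheta\,\nu^\top\nu$ is therefore positive on $(-\infty,0]$.

*Step 4: the controller.* Let $(A_Q,B_Q,C_Q)$ be the observer canonical realization of the strictly proper row $\vartheta\,\nu^\top/q$. It has order $n$, and $\det(zI-A_Q)=q(z)$. Consider the strictly proper controller of order $2n$

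$$\hat x^+=A\hat x+Bu-L(y-C\hat x),\quad\eta^+=A_Q\eta+B_Q(y-C\hat x),\quad u=F\hat x+bC_Q\eta.$$

With $x$ the state of $(A,B,C)$, the closed loop is block triangular in the coordinates $(x-\hat x,\eta,x)$. Its diagonal blocks $A+LC$, $A_Q$ and $A+BF=A'+\beta f$ are Schur. The state matrix of the controller is

$$A_d=\begin{pmatrix}A''+\beta f&\beta C_Q\\-B_QC&A_Q\end{pmatrix}.$$

Cramer's rule gives $\mathrm{adj}(zI-A''-\beta f)\beta=\mathrm{adj}(zI-A'')\beta$, so $C(zI-A''-\beta f)^{-1}\beta=\nu/r$. Hence

$$\det(zI-A_d)=rq\Big(1+\frac{\vartheta\,\nu^\top}q\,\frac\nu r\Big)=qr+\vartheta\,\nu^\top\nu,$$

which has no root in $(-\infty,0]$. □

**Proof of Lemma 2.** By analyticity, $\mathcal N=\ker\mathcal W_e$ consists of the initial states from which the differential equation in (3) keeps $e=0$ for all times. Thus $\mathcal N=\mathcal N_0\times\{0\}$ is invariant under the flow and fixed by the jumps. The subspace $\mathcal N_0$ is invariant under $\mathcal A_1$, and $\Phi(t)=\exp(\mathcal A_1t)$ on it.

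The bound on the spectral radius of $\Phi(T)$ then shows that solutions in $\mathcal N$ satisfy (5). Along them, $Gx$ is constant, because $\dot e=-G\dot x$, and tends to zero. So $y=0$ on $\mathcal N$. This means $\ker\mathcal W_e\subset\ker\mathcal W_y$, which gives the existence of $\sigma$.

Fix such a $\sigma$ and a solution to (3), (4). Let $t_j$ be the start of its $j$-th flow interval, with $t_0=0$. Suppose that this interval contains $[t_j,t_j+T+\delta]$. Then $|e|\le\sigma|y|$ on $(t_j+T,t_j+T+\delta]$, so $\xi=(x,e)(t_j+T,j)$ satisfies

$$\xi^\top\mathcal W_e\xi\le\sigma^2\xi^\top\mathcal W_y\xi\le\tfrac12\,\xi^\top\mathcal W_e\xi.$$

Therefore $\xi\in\mathcal N$. By invariance, the solution lies in $\mathcal N$ from $(t_j,j)$ onwards.

Let $j^*$ be the first index with this property, or $\infty$ if there is none. All earlier intervals have length at most $T+\delta$, so $|(x,e)|$ grows by at most a fixed factor on each of them. Those lying between two jumps also have length at least $T$. By (11), $\exp(2\alpha't_j)\,x(t_j,j)^\top Sx(t_j,j)$ is then nonincreasing over the indices $1\le j\le j^*$. This proves (5) up to $(t_{j^*},j^*)$, with a constant independent of the solution. The decay in $\mathcal N$ covers the remaining times. □

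**Proof of Theorem 2.** Clearly (iii) implies (i).

Assume (i). From $e=0$, $\tau=0$ and any $x$, transmitting every $T$ units of time defines a solution to (3), (4). By (5), the spectral radius of $\Phi(T)$ is less than $\rho=\exp(-\alpha T)$. By (10), every uncontrollable or unobservable eigenvalue of $(A_T,B_T,C_p)$ is an eigenvalue of $\Phi(T)$. This gives (ii).

Assume (ii). The negative eigenvalues of $A_T$ come from pairs of nonreal conjugate eigenvalues of $A_p$, so they have even multiplicities. Apply Lemma 1 to $(A_T/\rho,B_T/\rho,C_p)$ and use (F2) to define

$$A_c=\frac1T\log(\rho A_d),\qquad B_c=\rho\Big(\int_0^T\exp(A_cs)\,ds\Big)^{-1}B_d,\qquad C_c=C_d.\tag{17}$$

The integral is invertible because no eigenvalue of $TA_c$ is a nonzero multiple of $2\pi\mathrm i$. By (10), $\Phi(T)$ equals $\rho$ times the Schur matrix of Lemma 1. Lemma 2 then applies with some $\alpha'>\alpha$, which gives (iii). □

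**Proof of Theorem 3.** Write $n=n_p$. For $\lambda>1$, let $A_p$ be the Jordan block of size $n$ with eigenvalue $T^{-1}\ln\lambda$, and let $B_p$ be a vector such that $(A_p,B_p)$ is controllable. By (F3), $(A_T,B_T)$ is controllable, so we can choose $C_p$ such that

$$C_p(zI-A_T)^{-1}B_T=\frac{(z+1)(z+2)\cdots(z+n-1)}{(z-\lambda)^n}.$$

There is no cancellation. The sampled system is thus minimal, hence so is the plant, and (ii) of Theorem 2 holds.

Suppose that, along a sequence $\lambda\to\infty$, some controller of order less than $2n$ makes (3), (4) GES. Adding decoupled stable states, we may assume that its order is $2n-1$. As in the proof of Theorem 2, the matrix $\Phi(T)$, of size $3n-1$, is Schur. Consider the monic polynomial of degree $2n-1$

$$p_\lambda(w)=\det\big(wI+\exp(A_cT)\big).$$

It has three properties.

1. For $w\ge0$, we have $p_\lambda(w)=\big|\det\big(\exp(A_cT/2)+\mathrm i\sqrt w\,I\big)\big|^2\ge0$.

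2. For $m=1,\dots,n-1$, the sampled transfer function vanishes at $-m$. A Schur complement in (10) gives $|\det(mI+\Phi(T))|=(\lambda+m)^np_\lambda(m)$. The left-hand side is at most $n^{3n-1}$, so $p_\lambda(m)\to0$.

3. The coefficient of $w^{2n-2}$ is $\mathrm{tr}\exp(A_cT)=\mathrm{tr}\,\Phi(T)-n\lambda$, which tends to $-\infty$.

Divide $p_\lambda$ by the norm of its coefficient vector, which tends to infinity by property 3. Along a subsequence, the quotient converges to a nonzero polynomial $p$ of degree at most $2n-2$. By properties 1 and 2, $p$ is nonnegative on $[0,\infty)$ and has a zero of multiplicity at least two at each of $1,\dots,n-1$. Hence $p(w)=c\prod_{m=1}^{n-1}(w-m)^2$ with $c>0$. Property 3 gives $c\le0$, a contradiction. Every sufficiently large $\lambda$ therefore provides the required plant. □
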